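# How Wide a Shallow ReLU Network Must Be When Only Its Biases Are Trained

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with one hidden layer remains a universal approximator if all of its weights, including those of the output layer, are drawn at random and only the biases are trained. How its width has to grow with the accuracy was left open by Williams et al. We determine the exponent of this growth for ReLU networks and $L^2$-approximation of Sobolev functions of smoothness $r\le (d+3)/2$, in every input dimension $d\ge2$ and for every polynomial scaling of the weights. We do the same for networks that are trained by masking neurons. Bias learning needs polynomially fewer neurons than mask learning. For $d\ge3$ it needs polynomially more than full training, however the common scale of the weights is chosen. Spreading the weights over logarithmically many scales removes this loss up to logarithmic factors. The proofs treat the network as a discretized infinite generalized additive model (IGAM) whose directions are given and whose kinks can be moved.

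## 1. Introduction

A network can be adapted to a task without changing any of its weights. Tuning only the biases is a common way of fine-tuning large models [2], and it serves as a model of input-driven adaptation in the brain. Williams et al. [19] proved that this *bias learning* is universal even if the weights are random.

Their theorem gives no useful bound on the width, and they list the growth of the width with the performance as an open problem [19, Section 4]. In their experiments, wide bias-trained networks are slightly worse than fully trained ones, and slightly better than networks trained by switching neurons on and off (*mask learning*). They leave open whether these differences are inherent.

In this paper, we answer these questions for mean-square approximation on Sobolev classes. Our starting point is an idea of Heiss, Teichmann and Wutte [9]. They describe a neuron by the direction and the position of its kink, and they sort the neurons of a wide random network into small cells of directions. Each cell then acts as one univariate component of an additive model, whose second derivative is the density of output weight along the kink positions.

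In [9] the kinks are random and the output weights are trained. In bias learning these roles are exchanged. Every cell of directions owns a random stock of weights, and the second derivative has to be assembled by moving them along the axis of kink positions. We determine how well this can be done.

### 1.1. Related Work

With all parameters trained, $n$ neurons approximate the unit ball of $H^r$ in $L^2$ at the rate $n^{-r/d}$ for $r\le(d+3)/2$ [18]. This is optimal up to a logarithm; see [15]. Fixed, well-distributed inner parameters give the same rate if the output weights are free [12]. The link between square-integrable weight densities and $H^{(d+3)/2}$ comes from the Radon transform and is well understood [8, 11, 12, 15, 16]. These results all rely on choosing the output weights freely.

The closest work is [19]. Its proof waits for a copy of a trained network to appear among the random neurons. As noted there, polynomial upper bounds are available through the comparison of neuron pruning with random features by Malach et al. [14]. Ferré et al. [6] show that neuron pruning needs a width of order at least $1/\varepsilon$ to approximate a single bias-free neuron. Other restricted forms of training are studied in [3, 7]. We know of no earlier matching bounds for bias learning or mask learning on a smoothness class.

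Our upper bound uses random subset sums. They were analyzed by Lueker [13], brought to network pruning by Pensia et al. [17], and extended to vectors in [1]. It also uses cubature on norming sets [10]. The test functions in our lower bound are localized versions of the ridgelets of Candès [4].

### 1.2. Preliminaries

Let $d\ge2$, $K=[-1,1]^d$, $r_0=(d+3)/2$ and $0<r\le r_0$. The target class $\mathcal B^r$ consists of the restrictions to $K$ of the real functions with $\|f\|_{H^r(\mathbb R^d)}\le1$. We express the accuracy $\varepsilon$ through the resolution
$$\omega:=\varepsilon^{-1/r}.$$
Up to logarithms, full training needs $\omega^d$ neurons. We ask what replaces this number when the weights are random, of size $\tau$, and frozen.

#### 1.2.1. Our Contribution

- For $d\ge3$, we show that the width required by bias learning is
$$\max\Big\{\tau^{-1}\omega^{\,d+1-r},\ \ \tau\,\omega^{\,r+\frac{3d(d-2)}{2(d-1)}}\Big\}\cdot\omega^{o(1)}.$$
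 Theorems 4.2 and 4.3 also give the exponents for $d=2$ and for mask learning.
- We deduce polynomial separations between full training, bias learning and mask learning (Corollary 4.4).
- We give a random initialization under which bias learning attains the fully trained rate up to logarithms (Theorem 4.5).

### 1.3. Notation

*Remark 1.1 (General notation).* We write $\sigma=\max(0,\cdot)$. For vectors, $|\cdot|$ is the maximum norm, and for signed measures, $\|\cdot\|$ is the total variation. The constants $c,C$ and those in $\lesssim$ and $\asymp$ never depend on $\omega,\tau,n$ or the target. All statements concern sufficiently large $\omega$. "With high probability" means with probability tending to one as $\omega\to\infty$.

Section 2 collects two facts on IGAMs, and Section 3 defines the networks. The results are stated in Section 4 and discussed in Section 5. The proofs are in Appendix A.

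## 2. Infinite Generalized Additive Models (IGAMs)

We parametrize directions by an affine chart instead of the sphere, so that all cells are cubes.

**Definition 2.1 (IGAM).** For $x=(x_1,x')$ and $p=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, let $\ell_p(x)=x_1+\langle y,x'\rangle-t$. For a finite signed measure $\mu$ with compact support, put
$$N_\mu(x):=\int\sigma(\ell_p(x))\,d\mu(p).$$
We write $N^{(i)}_\mu$ if $x_i$ takes the role of $x_1$, and we set $\Pi:=[-1,1]^{d-1}\times[-2d,2d]$.

If $\mu$ has a density $w$, then $N_w(x)=\int\varphi_y(x_1+\langle y,x'\rangle)\,dy$ with $\varphi_y''=w(y,\cdot)$. This is an IGAM in the sense of [9], and $\|w\|_{L^2}^2$ corresponds to its penalty.

**Lemma 2.2 (Sobolev functions are close to IGAMs).** *For $f\in\mathcal B^r$ there are $w_1,\dots,w_d\in L^2(\Pi)$ with*
$$\Big\|f-\sum_iN^{(i)}_{w_i}\Big\|_{L^2(K)}\lesssim\omega^{-r},\qquad\|w_i\|_{L^2}\lesssim\omega^{r_0-r}.$$

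**Definition 2.3 (Balanced measure).** A signed measure on $\mathbb R^d$ is *balanced* if it annihilates all polynomials of degree less than $r_0$.

**Lemma 2.4 (Balanced errors add in squares).** *Let $\mu=\sum_j\mu_j$ be a finite sum of balanced measures, where $\mu_j$ is supported in a closed cube $Q_j$ of side $s_j$. If the cubes have disjoint interiors, then*
$$\|N_\mu\|_{L^2(K)}^2\lesssim\sum_j\|\mu_j\|^2s_j^3 .$$

Both lemmata are proved in Appendix A.1.

## 3. Shallow Networks with Frozen Weights

**Definition 3.1 (Bias learning and mask learning).** A network of width $n$ and scale $\tau>0$ is a function
$$F(x)=\tau\sum_{k\in\mathcal A}a_k\,\sigma(\langle v_k,x\rangle+b_k),\qquad\mathcal A\subset\{1,\dots,n\}.$$

- In *bias learning*, $a_k$ and $V_k:=v_k$ are random and the $b_k$ are trained. We put $D:=d-1$. A very negative bias silences a neuron on $K$, so $\mathcal A$ may be regarded as trained too.
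- In *mask learning*, $a_k$ and $V_k:=(v_k,b_k)$ are random and only $\mathcal A$ is trained. We put $D:=d$.

In both cases, $\operatorname{err}_n(f)$ is the infimum of $\|f-F\|_{L^2(K)}$ over the trained parameters.

**Assumption 1.** The pairs $(a_k,V_k)$ are i.i.d., and:

a) $a_k$ and $V_k$ are independent, with densities that are bounded away from zero near the origin;

b) the density of $a_k$ is bounded and $\mathbb E|a_k|<\infty$;

c) the density $\pi$ of $V_k\in\mathbb R^{D+1}$ satisfies $\pi(V)\lesssim(1+|V|)^{-D-3}$.

This covers the uniform and Gaussian initializations of [19]. It is in force throughout.

**Definition 3.2 (Charge, kink direction and kink position).** For $v_k=(v_{k,1},v_k')$, these are
$$\alpha_k:=\tau a_k|v_{k,1}|,\qquad y_k:=v_k'/v_{k,1},\qquad t_k:=-b_k/v_{k,1}.$$
We put $p_k=(y_k,t_k)$. The *frozen coordinates* $z_k$ are the first $D$ coordinates of $p_k$, and $Z\subset\mathbb R^D$ is the corresponding projection of $\Pi$. The net charge of a set $S$ of neurons is $q(S)=\sum_{k\in S}\alpha_k$.

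Neuron $k$ computes $\alpha_k\sigma(\ell_{p_k})$ if $v_{k,1}>0$. If $v_{k,1}<0$, it computes the same function up to an affine one.

*Remark 3.3.* The pair $(v_{k,1},z_k)$ has density $|v_1|^D\pi(V)$. For $z$ in a bounded set, the integral of $|v_1|^{D+j}\pi(V)$ over $v_1$ is of order one for $j=-1,0,1$. Together with the assumptions on $a_k$, this gives the two properties that we use.

- **(P1)** The law of $(\alpha_k,z_k)$, restricted to $\{v_{k,1}>0\}$, has density at least $c/\tau$ on $[-c\tau,c\tau]\times Z$.
- **(P2)** We have $\mathbb E|\alpha_k|\lesssim\tau$. On $\{|z|\le1\}$, the density of $z_k$ is bounded, the conditional density of $\alpha_k$ given $z_k=z$ is at most $C/\tau$, and $\mathbb E[|\alpha_k|\mid z_k=z]\lesssim\tau$.

## 4. Main Theorems

Fix any $A>0$, and let the scale satisfy $\omega^{-A}\le\tau\le\omega^A$.

**Definition 4.1 (Critical width).** Let $M:=\max\{M_1,M_2,M_3\}$, where
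$$M_1=\omega^d,\qquad M_2=\tau^{-1}\omega^{\frac{d+D+3}2-r},\qquad M_3=\begin{cases}\tau\,\omega^{\,r+\frac{3d}{2}\left(1-\frac1D\right)},&D\ge2,\\[2pt](\tau\,\omega^{r+1})^{2/3},&D=1.\end{cases}$$

The term $M_1$ counts degrees of freedom. The term $M_2$ ensures that a single cell of frozen coordinates holds enough charge.

The term $M_3$ is the price of weights that are too large. Informally, and for $D\ge2$, the $\omega^d$ smallest charges have size $\tau\omega^d/n$. Their frozen coordinates are about $\delta=\omega^{-d/D}$ apart, so their kinks cannot cancel below that scale. This leaves a squared error of $\omega^d(\tau\omega^d/n)^2\delta^3$, which equals $\varepsilon^2$ at $n=M_3$. The main difficulty is to exclude that nested cancellations among specially selected neurons do better.

### 4.1. Weights of one scale

**Theorem 4.2 (The critical width suffices).** *There is $C$ such that, if $n\ge M(\log\omega)^C$, then with high probability*
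$$\sup_{f\in\mathcal B^r}\operatorname{err}_n(f)\le\varepsilon .$$

*Proof.* See Appendix A.2. ∎

**Theorem 4.3 (The critical width is necessary).** *Let $\vartheta\in(0,1]$. There is a deterministic $f\in\mathcal B^r$, depending on $\omega,\tau,\vartheta$, such that if $n\le M\omega^{-\vartheta}$, then with high probability $\operatorname{err}_n(f)>\varepsilon$.*

*Proof.* See Appendix A.3. ∎

Thus, above the critical width one draw of the weights serves all targets, while below it one target defeats most draws.

**Corollary 4.4 (Separations).** *Write $M^{\rm bias}$ and $M^{\rm mask}$ for the two critical widths.*

1. *For $d\ge3$, $\ \min_\tau M^{\rm bias}=\omega^{\,d+\frac{d^2-2d-2}{4(d-1)}}$, and this exponent exceeds $d$.*
2. *For $d=2$, $M^{\rm bias}=\omega^2$ if and only if $\omega^{1-r}\le\tau\le\omega^{2-r}$.*
3. *For $d\ge2$, $\ \min_\tau M^{\rm mask}=\omega^{5d/4}$. For every $\tau$, $\ M^{\rm mask}\ge\omega^{\min\{\frac12,\frac3{2(d-1)}\}}M^{\rm bias}$.*

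*Proof.* For $D\ge2$, the number $\sqrt{M_2M_3}$ does not depend on $\tau$ and exceeds $M_1$. This gives both minima, and item 2 is immediate from the definition. For $d\ge3$, passing from bias to mask learning multiplies $M_2$ by $\omega^{1/2}$ and $M_3$ by $\omega^{3/(2d-2)}$. For $d=2$, each of the three terms of $M^{\rm bias}$ is at most $\omega^{-1/2}M^{\rm mask}$. ∎

### 4.2. Weights of many scales

The terms $M_2$ and $M_3$ ask for opposite choices of $\tau$. A mixed initialization satisfies both.

**Theorem 4.5 (Mixed scales recover the trained rate).** *Divide the $n$ neurons as evenly as possible among the scales $\tau=2^j$, $j\in\mathbb Z$, $|j|\le2\log_2n$. Then, in both models and with probability tending to one as $n\to\infty$,*
$$\sup_{f\in\mathcal B^r}\operatorname{err}_n(f)\le n^{-r/d}(\log n)^C .$$

*Proof.* See Appendix A.2. ∎

## 5. Conclusion

In each model the required width is $\omega^{E+o(1)}$. The table lists some values of $E$.

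| $d$ | full training | biases, best $\tau$ | masks, best $\tau$ | biases, $\tau=1$, $r=2$ | masks, $\tau=1$, $r=2$ |
|---|---|---|---|---|---|
| 2 | 2 | 2 | 2.5 | 2 | 3.5 |
| 3 | 3 | 3.125 | 3.75 | 4.25 | 5 |
| 4 | 4 | 4.5 | 5 | 6 | 6.5 |

For $d\ge3$, the ordering observed in [19] is therefore already present in the expressive power of the three models. By Theorem 4.5, it is caused by drawing all weights at a common scale.

### 5.1. Limitations and Further Extensions

We have determined the exponent of the width, but not its subpolynomial factors, and our constants depend on $d$. Theorem 4.3 also gives a lower bound in the uniform norm used in [19], but we do not know whether it is sharp there. Vector-valued outputs and smoothness above $(d+3)/2$ are not treated. The upper bounds show that good biases exist, and it remains open whether gradient descent finds them.

## References

[1] L. Becchetti, A. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale, L. Trevisan. On the multidimensional random subset sum problem. Preprint, 2022.

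[2] E. Ben Zaken, S. Ravfogel, Y. Goldberg. BitFit: Simple parameter-efficient fine-tuning for transformer-based masked language-models. ACL, 2022.

[3] Y. Cai, G. Chen, Z. Qiao. Neural networks trained by weight permutation are universal approximators. arXiv:2407.01033.

[4] E. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6, 1999.

[5] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

[6] D. Ferré, F. Giroire, F. Mallmann-Trenn, E. Natale. Structured vs. unstructured pruning: an exponential gap. Preprint, 2026.

[7] A. Giannou, S. Rajput, D. Papailiopoulos. The expressive power of tuning only the normalization layers. COLT, 2023.

[8] J. He, Z. Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795.

[9] J. Heiss, J. Teichmann, H. Wutte. How (implicit) regularization of ReLU neural networks characterizes the learned function, Part II. arXiv:2303.11454.

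[10] K. Jetter, J. Stöckler, J. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68, 1999.

[11] H. Jin, G. Montúfar. Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. *JMLR* 24, 2023.

[12] X. Liu, T. Mao, J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.

[13] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 1998.

[14] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. ICML, 2020.

[15] T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

[16] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.

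[17] A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, D. Papailiopoulos. Optimal lottery tickets via SubsetSum: logarithmic over-parameterization is sufficient. NeurIPS, 2020.

[18] P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30, 1998.

[19] E. Williams, A. Payeur, A. Ryoo, T. Jiralerspong, M. Perich, L. Mazzucato, G. Lajoie. Expressivity of neural networks with random weights and learned biases. ICLR, 2025. arXiv:2407.00957.

## Appendix A. Proofs

### A.1. Proofs of Lemmata 2.2 and 2.4

*Proof of Lemma 2.2.* Restricting $\hat f$ to $|\xi|\le\omega$ gives a function $f_\omega$ with $\|f-f_\omega\|_{L^2}\lesssim\omega^{-r}$. Split $\hat f_\omega$ along the $d$ cones $\{|\xi_i|=|\xi|\}$. In the first cone, substitute $\xi=\rho(1,y)$ with $|y|\le1$. The corresponding part of $f_\omega$ is $\int\varphi_y(x_1+\langle y,x'\rangle)\,dy$, with the real profiles
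$$\varphi_y(s)=(2\pi)^{-d}\int_{\mathbb R}\hat f_\omega(\rho,\rho y)|\rho|^{d-1}e^{i\rho s}d\rho .$$
By Plancherel's theorem and $r\le r_0$,
$$\int\|\varphi_y\|_{H^2(\mathbb R)}^2dy\lesssim\int(1+|\xi|)^{d+3}|\hat f_\omega(\xi)|^2d\xi\lesssim\omega^{2r_0-2r}.$$

For $x\in K$, the argument $s$ of $\varphi_y$ lies in $[-d,d]$. There, $\varphi_y(s)$ equals $\int_{-d}^d\varphi_y''(t)\sigma(s-t)\,dt$ plus an affine function with coefficients $O(\|\varphi_y\|_{H^2})$. This affine function equals $\int_{-2d}^{-d}w_1(y,t)\sigma(s-t)\,dt$ for an affine $w_1(y,\cdot)$ of the same size. Set $w_1(y,t)=\varphi_y''(t)$ on $(-d,d]$ and $w_1(y,t)=0$ for $t>d$. The other cones are treated alike. ∎

*Proof of Lemma 2.4.* Fix $x'$. Since $\mu$ annihilates affine functions, $N_\mu(\cdot,x')$ has compact support. Its second derivative is the image of $\mu$ under $(y,t)\mapsto t-\langle y,x'\rangle$. Hence
$$\|N_\mu\|_{L^2(K)}^2\le\frac1{2\pi}\int_{|x'|\le1}\int_{\mathbb R}\frac{|\hat\mu(-\rho x',\rho)|^2}{\rho^4}\,d\rho\,dx'\lesssim\int|\xi|^{-2r_0}|\hat\mu(\xi)|^2d\xi .$$

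We bound the last integral by duality. Let $\phi$ be a Schwartz function. The Bramble–Hilbert lemma, in its version for integer and fractional order [5], together with the Sobolev embedding and scaling, gives
$$\inf_{\deg P<r_0}\|\phi-P\|_{L^\infty(Q_j)}\lesssim s_j^{\,r_0-d/2}\,|\phi|_{H^{r_0}(Q_j)}.$$
Here $|\cdot|_{H^{r_0}}$ is the Sobolev–Slobodeckij seminorm and $r_0-d/2=3/2$. Disjointness gives $\sum_j|\phi|^2_{H^{r_0}(Q_j)}\lesssim\int|\xi|^{2r_0}|\hat\phi|^2$. By the Cauchy–Schwarz inequality,
$$\Big|\int\phi\,d\mu\Big|^2\lesssim\Big(\sum_j\|\mu_j\|^2s_j^3\Big)\int|\xi|^{2r_0}|\hat\phi|^2 .$$
Taking the supremum over $\phi$ proves the claim. ∎

### A.2. Proofs of Theorems 4.2 and 4.5

Let $\gamma$ run through the $m$ multi-indices in $D$ variables of degree less than $r_0$. Note that $m\ge3$. Put $\Lambda=(\log\omega)^{m+2}$, and let $A'$ be a large constant. The small constant $c_1$ is provided by Lemma A.2 below.

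**Definition A.1 (Tunable cube).** A cube $u\subset Z$ with side $\delta$ and centre $z_u$ is *tunable at level* $\beta$ if for every $\lambda\in[-\beta,\beta]$ there is a set $S$ of neurons with $v_{k,1}>0$ and $z_k$ in the interior of $u$, such that
$$\sum_{k\in S}|\alpha_k|\le\Lambda\beta,\qquad\Big|\sum_{k\in S}\alpha_k\Big(\frac{z_k-z_u}\delta\Big)^\gamma-\lambda\mathbb 1_{\gamma=0}\Big|\le\beta\omega^{-A'}\quad\text{for all }\gamma .$$

A tunable cube imitates one neuron with a trainable output weight.

*Proof of Theorem 4.2.* It suffices to reach the error $C\Lambda\omega^{-r}$ with $C\Lambda M$ neurons. Indeed, we can then enlarge $\omega$ by a power of $\log\omega$, and surplus neurons can be switched off. We give each of the $d$ charts its own neurons. By Lemma 2.2, it remains to approximate $N_w$ for all $w\in L^2(\Pi)$ with $\|w\|_{L^2}\lesssim\omega^{r_0-r}$.

**Step 1 (The good event).** Put $\tau_1=c_1\tau$. Let $\beta_0=\tau_1\omega^d/M$ if $D\ge2$, and $\beta_0=\tau_1$ if $D=1$. The *levels* are the numbers $\beta=2^j\beta_0\le\tau_1$ with integer $j\ge0$. Let $\delta(\beta)$ be the largest power of two with
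$$\delta(\beta)^D\le\frac{c_2\tau_1}{\beta M},$$
where $c_2$ is a small constant fixed in Step 3.

There are only polynomially many dyadic cubes of these sides in $Z$. By Lemma A.2, with high probability each dyadic cube of side $\delta(\beta)$ is tunable at level $\beta$, for every level. This event does not depend on $w$, and the rest of the proof is deterministic.

**Step 2 (Cells and levels).** Let $h\in(\frac1{2\omega},\frac1\omega]$ be a power of two. Partition $\Pi$ into dyadic cubes $Q$, and $Z$ into dyadic cubes $U$, all of side $h$. At most $C\nu$ cubes $Q$ lie above each $U$, where $\nu:=\omega^{d-D}$. Let $W_Q=\int_Q|w|$, and let $W_U$ be the sum of the $W_Q$ above $U$. Then
$$\sum_QW_Q^2\le h^d\|w\|_{L^2}^2,\qquad\sum_UW_U^2\lesssim h^D\|w\|_{L^2}^2 .\tag{1}$$

Let $\beta_U$ be the largest level not exceeding $\max\{\beta_0,W_U/\nu\}$. Put $\delta_U=\delta(\beta_U)$ and $G_U=\nu+W_U/\beta_U$. We claim that the number of tunable cubes of side $\delta_U$ in $U$ satisfies
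$$(h/\delta_U)^D\ \ge\ \frac{h^D\beta_UM}{c_2\tau_1}\ \gtrsim\ \frac{G_U}{c_2},\tag{2}$$
with a constant independent of $c_2$.

Since $\beta_UM/\tau_1\ge\omega^d$, the middle term is $\gtrsim\nu/c_2$. If $\beta_U\le\tau_1/2$, then $W_U/\beta_U\le2\nu$, and (2) follows. Otherwise the middle term is $\gtrsim h^DM/c_2$, while (1) gives $W_U/\beta_U\lesssim h^{D/2}\omega^{r_0-r}/\tau\lesssim h^DM_2$.

**Step 3 (An ideal network).** Split each $Q$ into $\kappa^d$ equal subcubes, where $\kappa$ is a large fixed power of two. A *group* consists of one node in each subcube. By Markov's inequality for polynomials, every group satisfies $\sup_Q|P|\le2\max_{\rm nodes}|P|$ whenever $\deg P<r_0$.

Place $n_Q=\lceil2W_Q/\beta_U\rceil$ groups in each $Q$ above $U$. By the Hahn–Banach theorem, each group carries weights of total absolute value at most $2W_Q/n_Q\le\beta_U$ that reproduce the functional $P\mapsto n_Q^{-1}\int_QPw$ on these polynomials.

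There are $O(G_U)$ nodes above $U$. If $c_2$ is small, (2) shows that each of the $\kappa^D$ subcubes of $U$ contains at least that many tunable cubes. We can therefore choose the nodes so that their frozen coordinates are the centres of pairwise different tunable cubes. In bias learning, the last coordinate of a node is chosen freely within its subcube.

Let $\mu^{\rm id}$ be the resulting atomic measure. The difference between $w$ on $Q$ and the groups of $Q$ is balanced and has variation at most $3W_Q$. Lemma 2.4 and (1) give
$$\|N_w-N_{\mu^{\rm id}}\|_{L^2(K)}^2\lesssim h^{d+3}\|w\|_{L^2}^2\lesssim\omega^{-2r}.$$

**Step 4 (The actual network).** Replace each node, of weight $\lambda$ and with tunable cube $u$, by the set $S$ from Definition A.1. In bias learning, give all neurons of $S$ the kink position of the node. The sets $S$ are disjoint, and all other neurons are switched off.

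Each replacement changes the measure within a cube of side $\delta_U$ above $u$, and these cubes have disjoint interiors. By polynomial interpolation in $u$, each change is the sum of a balanced measure of variation $O(\Lambda\beta_U)$ and a measure of variation $O(\beta_U\omega^{-A'})$, both supported in that cube. The second parts contribute at most $CM\tau\omega^{-A'}\le\omega^{-r}$ in total. By Lemma 2.4, the first parts contribute a squared error
$$\lesssim\Lambda^2\sum_UG_U\beta_U^2\delta_U^3 .\tag{3}$$

**Step 5 (Summation).** If $W_U/\nu\le\beta_0$, then $\beta_U=\beta_0$ and $G_U\le2\nu$. These $U$ contribute $O(\omega^d\beta_0^2\delta(\beta_0)^3)$ to the sum in (3). This is $O(\tau^2\omega^{3d-3d/D}M^{-2})$ for $D\ge2$, and $O(\tau^2\omega^2M^{-3})$ for $D=1$. Both are $O(\omega^{-2r})$ because $M\ge M_3$.

For the other $U$ we have $\beta_U\le W_U/\nu$, and so $G_U\beta_U^2\le2W_U^2/\nu$. Since $\delta_U\le h$, (1) bounds their contribution by $Ch^{d+3}\|w\|_{L^2}^2\lesssim\omega^{-2r}$. ∎

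**Lemma A.2 (Step 1).** *There is $c_1>0$ with the following property. Consider $n$ neurons of any scale $\tau$, a cube $u\subset Z$ of side $\delta$, and $\beta\le c_1\tau$ with $n\beta\delta^D\ge\Lambda\tau$. Then $u$ is tunable at level $\beta$ with probability at least $1-\exp(-\log^2\omega)$.*

*Proof.* Let $(\tilde a_k,\eta_k)$, $k\le m$, be independent and uniform on $[-1,1]\times[-\frac12,\frac12]^D$. With positive probability, the matrix $(\eta_k^\gamma)$ has an inverse bounded by a constant. So the law of $(\sum_k\tilde a_k\eta_k^\gamma)_\gamma$ dominates a positive multiple of the uniform law on some cube $[-c_*,c_*]^m$.

By (P1), for small $c_1$ the law of a neuron contains a uniform component on $[-\beta/c_*,\beta/c_*]\times u$, with $v_{k,1}>0$ and of weight $\gtrsim\beta\delta^D/\tau$. Keep the neurons drawn from this component, arrange them in $m$-tuples, and thin the tuples in the same way. By Chernoff's bound, with probability $1-e^{-c\Lambda}$ we obtain $c\Lambda$ disjoint tuples whose moment vectors, divided by $\beta$, are independent and uniform on $[-1,1]^m$.

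Fix a target in $[-1,1]^m$. Put $\zeta=\omega^{-A'}/2$, and choose an integer $l\asymp\log\omega$ with $2^l\zeta^m\ge1$. Take $l$ pairs of these vectors. Let $Y$ count the ways of selecting one vector from each pair so that the sum is within $\zeta$ of the target.

By the local limit theorem, each sum has density $\gtrsim l^{-m/2}$ on $[-2,2]^m$. Hence $\mathbb EY\gtrsim l^{-m/2}2^l\zeta^m$. Of two different selections, the second contains a vector that the first does not, so $\mathbb EY^2\le(1+2^l\zeta^m)\,\mathbb EY$. Therefore
$$\mathbb P[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\gtrsim l^{-m/2}.$$

We have $c\Lambda/l$ independent attempts, and all of them fail with probability at most $\exp(-c(\log\omega)^{1+m/2})$. Take a union bound over a $\zeta$-net of the targets $(\lambda/\beta,0,\dots,0)$. A successful selection has total absolute charge at most $ml\beta/c_*\le\Lambda\beta$. ∎

*Proof of Theorem 4.5.* Choose $\omega$ with $n=C\Lambda\omega^d\log n$, for a large $C$. As levels, take $\beta=c_12^j$ with $|j|\le2\log_2n$, and call the smallest one $\beta_0$. For every level, let $\delta(\beta)$ be the largest power of two with $\delta(\beta)^D\le c_2\omega^{-d}$. Lemma A.2, applied to the neurons of scale $2^j$, gives the event of Step 1.

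By (1), $W_U/\nu\lesssim\omega^{3/2}$, which is below the largest level. Thus $G_U\le3\nu$ and $(h/\delta_U)^D\gtrsim G_U/c_2$. Steps 3 and 4 apply as before. Step 5 applies because $\omega^d\beta_0^2\lesssim\omega^{-3d}\le\omega^{-2r}$. The error is $O(\Lambda\omega^{-r})$. ∎

### A.3. Proof of Theorem 4.3

In this subsection, constants may also depend on $\vartheta$. Recall that $n$, $\tau$ and $1/\tau$ are bounded by fixed powers of $\omega$. We choose parameters in the following order.

- Put $\theta=\vartheta/(10d)$, $h=\omega^{\theta-1}$ and $\delta_0=\omega^{-d/D}$.
- Let $\delta_*\le\delta_0$ be a fixed power of $\omega$ with $n^2\delta_*\le1/\omega$.
- Fix an integer $J_0\ge1$ with $n\omega^{-5d\theta J_0}\le1/\omega$. Put $J=4J_0$ and $R=\omega^{\theta/(4J^2+4)}$.
- Finally, fix a large integer $L$.

A quantity is *negligible* if it is $O(\omega^CR^{-L})$ with an exponent $C$ independent of $L$. We take $L$ so large that such terms are of smaller order than the finitely many powers of $\omega$ with which they are compared.

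By (P2), the following holds with high probability, and we assume it from now on:
$$\sum_k|\alpha_k|\le\omega n\tau,\qquad|z_k-z_l|\ge\delta_*\quad\text{whenever }k\ne l\text{ and }|z_k|,|z_l|\le1 .\tag{4}$$

Write $\mathcal W_s=[-s,s]^d$ and $s_0=1/(4d)$.

**Definition A.3 (Ridgelets and targets).** Let $\chi\in C_c^\infty((-1,1)^{d-1})$ have integral one. Let $\psi\in C_c^\infty((-1,1))$ equal one near zero and satisfy $\int s^j\psi(s)\,ds=0$ for $0\le j<L$. For $p\in\mathcal W_{2s_0}$ and $\delta\in[\delta_*/\omega,h]$, the function
$$g_{p,\delta}(x):=\delta^{-1/2}\,\psi''(\ell_p(x)/\delta)\,\chi(x')$$
is supported in $K$. For a nonempty subset $P$ of the grid $P_0:=Rh\mathbb Z^d\cap\mathcal W_{s_0/2}$, put
$$f_P:=c\,h^r(\#P)^{-1/2}\sum_{p\in P}g_{p,h}.$$
By Lemma A.4, $f_P\in\mathcal B^r$ if $c$ is small.

*Proof of Theorem 4.3.* We choose $f=f_P$ according to which term attains the maximum $M$, and we suppose that $\|F-f_P\|_{L^2(K)}\le2\varepsilon$ for some values of the trained parameters.

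**Step 1.** Lemma A.5 shows that at least half of the points $p\in P$ satisfy
$$\sum_{k\in\mathcal A:\ |p_k-p|<Rh/2}|\alpha_k|\ \gtrsim\ h^{r-3/2}(\#P)^{-1/2}.\tag{5}$$
These neighbourhoods are disjoint.

**Step 2 ($M=M_1$).** Take $P=P_0$. By (5),
$$\#\{k\in\mathcal A:p_k\in\mathcal W_{s_0}\}\gtrsim(Rh)^{-d}\ge\omega^{d-2d\theta}.\tag{6}$$
This contradicts $n\le\omega^{d-10d\theta}$.

**Step 3 ($M=M_2$).** Let $P$ consist of the points of $P_0$ whose first $D$ coordinates vanish, so that $\#P\asymp(Rh)^{D-d}$. Summing (5) gives
$$\sum_{k:\,|z_k|<Rh/2}|\alpha_k|\gtrsim h^{r-3/2}(Rh)^{(D-d)/2}.$$
The left side depends only on the frozen parameters. By (P2), it is at most $\omega^\theta n\tau(Rh)^D$ with high probability. Hence $n\gtrsim M_2\omega^{-4d\theta}$, a contradiction.

**Step 4 ($M=M_3$).** Take $P=P_0$, so that (6) holds again. Lemma A.8 shows that with high probability the count in (6) is $O(\omega^{d-4d\theta})$ for every such $F$. This is a contradiction. ∎

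**Lemma A.4 (Ridgelets).**

1. *If $P\subset\mathcal W_{2s_0}$ is $R\delta$-separated, the Gram matrix of $(g_{p,\delta})_{p\in P}$ is a fixed positive multiple of the identity plus a matrix of negligible norm. Moreover, $\|\sum_{p\in P}g_{p,\delta}\|_{H^r}\lesssim\delta^{-r}(\#P)^{1/2}$.*
2. *There is a function $\Psi$, equal to one near the origin and with $|\Psi(p)|\lesssim(1+|p|)^{-L}$, such that every network satisfies*
$$\langle F,g_{p,\delta}\rangle=\delta^{3/2}\sum_{k\in\mathcal A}\alpha_k\Psi\Big(\frac{p-p_k}\delta\Big).$$

*Proof.* Two integrations by parts in $x_1$ give the identity in item 2, with
$$\Psi(y,t)=\int\chi(x')\,\psi(\langle y,x'\rangle-t)\,dx' .$$
This function equals one near the origin, and it vanishes if $|t|>d|y|+1$. For large $|y|$, take a coordinate in which $y$ is largest, and substitute $s=\langle y,x'\rangle-t$ for the matching coordinate of $x'$. Expanding $\chi$ in $s$ to order $L$ and using the vanishing moments gives $|\Psi|\lesssim|y|^{-L}$. This proves item 2.

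The same decay holds for any smooth, compactly supported function in place of $\chi$, and any bounded, compactly supported function with $L$ vanishing moments in place of $\psi$. Integration in $x_1$ shows that $\langle g_{p,\delta},g_{p',\delta}\rangle$ has this form, with $\chi^2$ and the autocorrelation of $\psi''$, evaluated at $(p-p')/\delta$. So the off-diagonal entries are $O(R^{-L})$, and $\#P\lesssim\delta^{-d}$. The diagonal entries equal $\|\psi''\|_{L^2}^2\|\chi\|_{L^2}^2$.

A derivative of order $j$ of $g_{p,\delta}$ is a sum of functions of the same type, with coefficients $O(\delta^{-j})$. The same argument therefore gives the norm bound for integer orders, and interpolation gives it for $r$. ∎

In particular, separated ridgelets of one scale satisfy Bessel's inequality up to a constant.

**Lemma A.5 (Step 1).** *If $\|F-f_P\|_{L^2(K)}\le2\varepsilon$, then (5) holds for at least half of the points $p\in P$.*

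*Proof.* By Lemma A.4, $\langle f_P,g_{p,h}\rangle\gtrsim h^r(\#P)^{-1/2}$ for all $p\in P$, while
$$\sum_{p\in P}\langle F-f_P,g_{p,h}\rangle^2\lesssim\varepsilon^2=o(h^{2r}).$$
So $\langle F,g_{p,h}\rangle\gtrsim h^r(\#P)^{-1/2}$ for at least half of the points. Now apply Lemma A.4(2). By (4), the neurons with $|p_k-p|\ge Rh/2$ contribute a negligible amount. ∎

For Step 4 we assume $n\le M_3\omega^{-10d\theta}$. Put
$$e_0=\omega^{-r-d/2+2d\theta},\qquad e_1=e_0\,\omega^\theta,\qquad B=\sup_{0<\rho\le\delta_0}n\rho^D\min\Big\{1,\frac{e_1\rho^{-3/2}}\tau\Big\}.$$
For $D\ge2$ we have $B\le ne_1\delta_0^{D-3/2}/\tau$. For $D=1$, the inequality $\min\{1,s\}\le s^{2/3}$ gives $B\le n(e_1/\tau)^{2/3}$. In both cases,
$$B\le\frac n{M_3}\,\omega^{(2d+1)\theta}\le\omega^{-5d\theta}.\tag{7}$$

The next definition describes nested cancellation in terms of the frozen parameters alone. This is what spares us a union bound over the biases.

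**Definition A.6 (Cancelling tree).** A set $T$ of $j\ge1$ neurons with $|z_k|\le1$ carries a *cancelling tree* if there are a spanning tree of $T$ with edges numbered $1,\dots,j-1$, scales $\rho_i\in\{\delta_0,\delta_0/2,\delta_0/4,\dots\}$ with $\rho_i\ge\delta_*$, and sets $S_i\subset T$, such that for each $i$:

a) the endpoints $k,l$ of edge $i$ satisfy $|z_k-z_l|\le\rho_i$;

b) $S_i$ is not contained in $S_1\cup\dots\cup S_{i-1}$;

c) $|q(S_i)|\le e_1\rho_i^{-3/2}$.

The tree is *closed* if b) and c) also hold for $S_j:=T$ and $\rho_j:=\delta_0$.

**Lemma A.7 (Cancelling trees are rare).** *With high probability, no set with $J_0<\#T\le2J_0$ carries a cancelling tree, and at most $\omega^{d-4d\theta}$ sets with $\#T\le J_0$ carry a closed one.*

*Proof.* For $j\le2J_0$ there are $O(n^j(\log\omega)^{j-1})$ choices of $T$, the tree, the scales and the sets $S_i$. Fix a choice that satisfies b), and condition on the $z_k$.

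The last constraint in c) involves a charge that occurs in no earlier constraint. Integrating out these charges in reverse order and using (P2), we bound the conditional probability of c) by $C\prod_i\min\{1,e_1\rho_i^{-3/2}/\tau\}$. Removing leaves one at a time bounds the probability of a) by $C\prod_i\rho_i^D$.

The expected number of sets of size $j$ with a cancelling tree is therefore $O(n(B\log\omega)^{j-1})$. For $j>J_0$ this tends to zero, by (7) and the choice of $J_0$.

For closed trees, the additional constraint replaces the factor $n$ by $n\min\{1,e_1\delta_0^{-3/2}/\tau\}\le B\omega^d$. Their expected number is thus $O(\omega^{d-5d\theta})$. Markov's inequality finishes the proof. ∎

**Lemma A.8 (Step 4).** *On the events of (4) and Lemma A.7, every network with $\|F-f_{P_0}\|_{L^2(K)}\le2\varepsilon$ satisfies*
$$\#\{k\in\mathcal A:p_k\in\mathcal W_{s_0}\}\lesssim\omega^{d-4d\theta}.$$

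*Proof.* We identify the neurons of $\mathcal A$ with their points $p_k$, and we may assume that $\mathcal W_{s_0}$ contains one of them.

*Choice of a window.* There is $s\in[s_0+\delta_0,2s_0]$ such that at most a fraction $J^{-2}$ of the set $X:=\mathcal A\cap\mathcal W_s$ lies outside $\mathcal W_{s-\delta_0}$. Otherwise the count would grow geometrically over $c/\delta_0\ge c\omega$ steps and exceed $n$. We *mark* the points of $X$ outside $\mathcal W_{s-\delta_0}$. All other points of $X$ have distance more than $\delta_0$ from $\mathcal A\setminus X$.

*Few isolated clusters have a large charge.* The *test scales* are the numbers $\delta=\delta_0R^{-2i}\ge\delta_*/\omega$ with integer $i\ge0$. There are $O(1)$ of them. A nonempty set $T\subset X$ is a *cluster at scale* $\delta$ if
$$\operatorname{diam}T\le\delta/R\qquad\text{and}\qquad\operatorname{dist}(T,\mathcal A\setminus T)\ge R\delta .$$
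Different clusters at one scale are disjoint and $R\delta$-separated.

Choose a point $p_T$ in each cluster. Since $\delta\le h/R$, a Taylor expansion of $f_{P_0}$ in $x_1$ to order $L$ shows that $\langle f_{P_0},g_{p_T,\delta}\rangle$ is negligible. By Lemma A.4(2) and (4), it follows that
$$\langle F-f_{P_0},g_{p_T,\delta}\rangle=\delta^{3/2}q(T)+\text{negligible}.$$
By Bessel's inequality, at most $C\varepsilon^2/e_0^2=C\omega^{d-4d\theta}$ clusters, over all test scales, satisfy $\delta^{3/2}|q(T)|>e_0$. We mark one point in each of them. In total,
$$\#\{\text{marked points}\}\le J^{-2}\#X+C\omega^{d-4d\theta}.\tag{8}$$

*Small unmarked sets have a small charge.* Call $S\subset X$ *quiet* if $\#S\le J$ and $S$ contains no marked point. We claim that for $\rho\in[\delta_*,\delta_0]$,
$$S\text{ quiet and }\operatorname{dist}(S,X\setminus S)\ge\rho/2\quad\Longrightarrow\quad|q(S)|\le e_1\rho^{-3/2}.\tag{9}$$

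Such a set also has distance at least $\rho/2$ from $\mathcal A\setminus S$. Consider the $J^2$ largest test scales with $R\delta\le\rho/2$. Their intervals $(\delta/R,R\delta)$ are disjoint, so one of them contains no distance between two points of $S$. This scale satisfies $\delta\ge\rho R^{-2J^2-1}/2$.

At this scale, being within distance $\delta/R$ is an equivalence relation on $S$, and its classes are clusters. None of them contains a marked point. Hence $|q(S)|\le Je_0\delta^{-3/2}\le e_1\rho^{-3/2}$, by the choice of $R$. This proves (9).

*A spanning forest.* Run Kruskal's algorithm on $X$. That is, go through the pairs at distance at most $\delta_0$ in order of increasing distance, and accept a pair as an edge if it joins two different current components. Call the smaller of these two components the *junior set* of the edge, breaking ties arbitrarily. Call the edge *quiet* if its junior set is quiet. We record three facts.

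1. When an edge is accepted, its junior set is at least the length of the edge away from the rest of $X$. By (4), this length is at least $\delta_*$. Round it up to the nearest $\rho\in\{\delta_0,\delta_0/2,\dots\}$. By (9), a quiet edge and its junior set then satisfy a) and c) of Definition A.6.
2. Every current component contains a point that lies in no earlier junior set. This follows by induction, since such a point of the non-junior component keeps this property after a merge.
3. All edges inside a quiet component are quiet, because their junior sets are subsets of it.

By fact 3, at any time each tree of the forest of quiet edges contains the junior sets of its edges. By facts 1 and 2, it is a cancelling tree. A new edge can join two trees of size at most $J_0$ only into a tree of size at most $2J_0$. By Lemma A.7 and induction, all trees of the quiet forest have at most $J_0$ vertices. Counting these trees at the end of the algorithm gives
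$$\frac{\#X}{J_0}\le\#\{\text{final components}\}+\#\{\text{junior sets that are not quiet}\}.\tag{10}$$

*Counting.* The sets on the right of (10) are of three kinds.

- *Sets with more than $J$ points.* These are the large final components, together with one set for each merge of two large components. Their number equals the number of times that a large component arises from two small ones. The components arising in this way are disjoint, so there are at most $\#X/J$ of them.
- *Sets with at most $J$ points, one of them marked.* During the algorithm, a point belongs to at most $J$ different components of size at most $J$. By (8), there are at most $\#X/J+C\omega^{d-4d\theta}$ such sets.
- *Quiet final components.* These have distance more than $\delta_0$ from the rest of $X$. By (9) and facts 2 and 3, they carry closed cancelling trees and have at most $J_0$ points. By Lemma A.7, there are at most $\omega^{d-4d\theta}$ of them.

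Thus $\#X/J_0\le2\,\#X/J+C\omega^{d-4d\theta}$. Since $J=4J_0$, we obtain $\#X\lesssim\omega^{d-4d\theta}$. ∎
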